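# Range Propagation for Singular Value Thresholding: One Power Iteration Suffices Unless the Basis Is Resampled

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fast randomized singular value thresholding (FRSVT) replaces the SVD in a nuclear norm solver by a few power iterations. These act on a basis carried over from the previous call and topped up with fresh random vectors. Solvers such as ADMM converge because exact thresholding is a pseudo-contraction, which a single FRSVT call is not. We ask whether a *run* of calls is one, and find that the answer depends on what is carried over. If the whole basis is kept, the pseudo-contraction inequality holds locally after summation over the run, up to terms that the solver absorbs. Hence, with one power iteration per call, ADMM converges to an exact solution of any convex problem, from a neighborhood whose radius depends only on a spectral margin $\gamma$. If the over-sampling vectors are redrawn, the number of power iterations needed is $1/\gamma$, up to a logarithmic factor. Below that order, ADMM can be almost surely unstable on a problem that it solves with no over-sampling at all.

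## 1 INTRODUCTION

Most first-order methods for nuclear norm minimization apply one operator at every iteration.

**Definition 1 (Singular value thresholding, SVT).** *If $A=U\Sigma V^\top$ is an SVD, then $\mathbb S_\tau(A)=U\max(\Sigma-\tau I,0)V^\top$.*

Write $X=\mathbb S_\tau(A)$ and $Y=A-X$, and define $X^*,Y^*$ likewise from a second matrix $A^*$. Then $\|Y\|_2\le\tau$ and $\langle X,Y\rangle=\tau\|X\|_*$. Being a proximal operator, SVT is a *pseudo-contraction*, i.e., firmly nonexpansive:

$$\|X-X^*\|_F^2+\|Y-Y^*\|_F^2-\|A-A^*\|_F^2=-2\langle X-X^*,Y-Y^*\rangle\le0.\tag{1}$$

The standard convergence proofs for the calling, or *host*, algorithm rest on (1).

Oh *et al.* [1] approximate SVT by FRSVT. Their *range propagation* keeps the leading singular vectors of the previous call, appends $p$ random samples, and applies $\eta$ power iterations. They observe that $\eta=1$ is enough for robust PCA in practice, and they leave the convergence of the host open. A single call cannot satisfy (1), since an imperfect basis gives $X\ne X^*$ even when $A=A^*$. Range propagation, however, gives the operator a memory, which suggests the following question.

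**Problem (Pseudo-contraction over a run).** *With $\eta$ fixed, do the violations of (1) cancel over successive calls? Do the fresh samples help?*

This paper makes the following contributions.

- If the whole basis is propagated, the violations telescope for every $\eta\ge1$, up to a higher-order remainder (Theorem 1).
- Consequently, the host converges locally to an exact solution (Theorem 2). The radius does not depend on the dimension, the rank, $\eta$, the largest singular value, or the conditioning of the problem. With a safeguard, finitely many SVDs suffice from any starting point (Corollary 1).
- If the over-sampling vectors are redrawn, $O(\gamma^{-1}\log(2/\gamma))$ power iterations suffice. For every $p\ge1$, order $1/\gamma$ is necessary (Theorem 3).

### 1.1 Related Works

The classical theory of inexact ADMM requires summable errors [2]. Rontsis *et al.* [3] use it for semidefinite programming with a warm-started eigensolver. Yao and Kwok [4] combine a warm-started power method with decreasing tolerances. Bellavia *et al.* [5] analyze randomized SVT for matrix completion, including subspace recycling, and obtain convergence to a neighborhood of the solution. These analyses control the size of each error. We use cancellation between errors, and impose no tolerance.

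Grussler and Giselsson [6] and Garber and Kaplan [7] obtain local convergence with low-rank steps for splitting and extragradient methods, using exact truncated decompositions. Our margin plays the role of the generalized strict complementarity condition in [7].

The closest single-step result is by Fisher and Garber [8], who use one QR factorization per iteration for smooth subspace optimization under strict complementarity. Like the analysis of alternating least squares in [9], theirs rests on descent of the objective, which ADMM lacks. To our knowledge, exact convergence of ADMM with a single power iteration per SVT call has not been proved before.

Our proof constructs a storage function in the sense of Willems [10]; see [11] for related methods in optimization. A similar telescoping is familiar from proximal ADMM [12], where the inner step is convex and its metric is prescribed. Divergence of ADMM with independently sampled blocks was observed numerically in [13].

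**Scope of this work** We treat convex problems with a fixed threshold, in exact arithmetic. By rescaling, the threshold is $1$, and we write $\mathbb S=\mathbb S_1$.

## 2 RANGE PROPAGATION INSIDE A HOST ALGORITHM

We write $|\cdot|$ for the Euclidean norm and $[A]_k$ for the rank-$k$ truncated SVD. The orthogonal projectors onto a subspace $\mathcal P$ and onto its complement are $P_{\mathcal P}$ and $P^\perp_{\mathcal P}$.

> **Algorithm 1** Call $t$ of FRSVT [1], in terms of subspaces
>
> **Input:** a matrix $A_t$ and a subspace $\mathcal P_t$.
> 1. $\mathcal Q_t=(A_tA_t^\top)^\eta\,\mathcal P_t$.
> 2. $X_t=\mathbb S(P_{\mathcal Q_t}A_t)$ and $Y_t=A_t-X_t$.

If $\dim\mathcal P_t=l$, a call accesses $A_t$ through $2\eta+1$ products with blocks of at most $l$ columns.

### 2.1 Propagation Rules

**Full propagation** requires $\mathcal P_{t+1}\supseteq\mathcal Q_t$. With equality the width never grows, but any vectors may be appended.

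**Truncated propagation at $k$** only requires $\mathcal P_{t+1}$ to contain the $k$ leading left singular vectors of $P_{\mathcal Q_t}A_t$.

**Resampling** is the truncated rule in which $\mathcal P_{t+1}$ is spanned by these $k$ vectors and by $A_{t+1}\Omega$, where $\Omega$ is a fresh standard Gaussian matrix with $p$ columns. The rank prediction in [1, Sec. 2.3] does this with $k=\operatorname{rank}X_t$.

### 2.2 Host Algorithm

Consider the problem

$$\min_X\ \|X\|_*+f(X)+\phi(X),\tag{2}$$

where $f$ is closed, proper and convex, and $\phi$ is convex with a $1$-Lipschitz gradient. The step size has been absorbed by scaling. Our host is the splitting of Davis and Yin [14]:

$$A_{t+1}=A_t-X_t+\operatorname{prox}_f\big(2X_t-A_t-\nabla\phi(X_t)\big).\tag{3}$$

For $\phi=0$ this is ADMM in Douglas–Rachford form, which covers robust PCA and exact matrix completion. For $f=0$ it is the proximal gradient method.

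Let $\mathcal T$ be the map $A_t\mapsto A_{t+1}$ obtained with exact SVT. If $\mathcal T(A^*)=A^*$, then $\mathbb S(A^*)$ solves (2). The exact iteration converges whenever a fixed point exists [14].

### 2.3 Spectral Margin

**Definition 2 (Margin).** *A matrix $A^*$ has margin $\gamma\in(0,1]$ at $k$ if*

$$\sigma_{k+1}(A^*)\le\min(\sigma_k(A^*),1)-\gamma.$$

If $\sigma_{l+1}(A^*)<1<\sigma_1(A^*)$, there is a positive margin at some $k\le l$. This condition is nearly necessary: if $\sigma_{l+1}(A^*)>1$, no call of width $l$ can output $X^*$. Singular values equal to the threshold are allowed, so strict complementarity is not assumed.

Given $A^*$ and $k$, we put

$$\omega_t=\|P^\perp_{\mathcal P_t}[A_t]_k\|_F,\qquad d=\|A_1-A^*\|_F+\omega_1,\qquad D_T=\sum_{t<T}\|A_{t+1}-A_t\|_F^2.$$

## 3 ANALYSIS

In this section $A^*$ has margin $\gamma$ at $k$. The constants in $O(\cdot)$, and the meaning of "small enough", depend **only on $\gamma$**. Set

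$$\nu=\min(\sigma_k(A^*),1)-\gamma/2,\qquad\lambda=1-\gamma/4.$$

### 3.1 Accuracy of a Single Call

Consider one call with input $(A,\mathcal P)$ and output $(X,Y)$. Let $G=AA^\top$, and let $N_j$ project onto $(G^j\mathcal P)^\perp$. Put $N=N_\eta$ and $P=I-N$. We measure the input subspace at the lower threshold $\nu$:

$$F=\mathbb S_\nu(A),\qquad e=\|N_0F\|_F.$$

Assume that $\|A-A^*\|_F\le\gamma/8$ and $e\le\gamma/8$. Weyl's inequality gives $\sigma_{k+1}(A)<\nu$ and $\sigma_k(A)\ge\nu+3\gamma/8$. Writing $[A]_k=U\Sigma V^\top$, we have

$$F=U(\Sigma-\nu I)V^\top,\qquad \max(\Sigma,I)\preceq(4/\gamma)(\Sigma-\nu I).\tag{4}$$

**Lemma 1.** *For all $j\ge0$, we have $\|N_jF\|_F\le\lambda^{2j}e$ and $\|N_jA\|_2\le\lambda$. Moreover, $G$ maps $\operatorname{Range}(N_{j+1})$ into $\operatorname{Range}(N_j)$, and $\|GN_{j+1}\|_2\le\lambda^2$.*

*Proof.* Let $\beta=\nu+\gamma/8$, so that $\beta\le\lambda\min(1,\sigma_k(A))$. Suppose that the first bound holds for $j$. Then $\|N_jA\|_2\le\nu+e\le\beta$.

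If $v\perp G^{j+1}\mathcal P$, then $Gv\perp G^j\mathcal P$, and

$$|Gv|^2=|N_jAA^\top v|^2\le\beta^2|A^\top v|^2\le\beta^2|v|\,|Gv|.$$

Thus $\|N_{j+1}G\|_2\le\beta^2$ and $N_{j+1}G=N_{j+1}GN_j$. The identity

$$N_{j+1}U(\Sigma-\nu I)=(N_{j+1}G)\,N_jU(\Sigma-\nu I)\,\Sigma^{-2}$$

gives the first bound for $j+1$. □

**Lemma 2.** *For $\tau\in\{\nu,1\}$,*

$$\|\mathbb S_\tau(PA)-\mathbb S_\tau(A)\|_F\le\|NU\Sigma\|_F\le(4/\gamma)\lambda^{2\eta}e.$$

*Proof.* Let $Z=\mathbb S_\tau(A)=\sum_{j\le k}z_jU_jV_j^\top$ and $\hat Z=\mathbb S_\tau(PA)$. Put $W=A-Z$ and $\hat W=PA-\hat Z$. Then $PZ-\hat Z=\hat W-PW$, and $\langle\hat Z,\hat W\rangle=\tau\|\hat Z\|_*\ge\langle\hat Z,PW\rangle$. Hence

$$\|PZ-\hat Z\|_F^2\le\langle PZ,\hat W-PW\rangle\le\tau\|Z\|_*-\langle PZ,W\rangle=\tau\sum_jz_j|NU_j|^2.$$

Add $\|NZ\|_F^2=\sum_jz_j^2|NU_j|^2$ and use $z_j(z_j+\tau)\le\sigma_j(A)^2$. This proves the first inequality. The second follows from (4) and Lemma 1. □

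We record two consequences for small enough $e$. Let $[PA]_k=\hat U\hat\Sigma\hat V^\top$. Since $\sigma_{k+1}(PA)<\nu$,

$$\hat F:=\mathbb S_\nu(PA)=\hat U(\hat\Sigma-\nu I)\hat V^\top.$$

Lemma 2 gives $\|\hat F-F\|_F=O(e)$, and therefore $\hat\Sigma-\nu I\succeq(\gamma/4)I$.

First, suppose that $v\in\operatorname{Range}(N_j)$ for some $j$, or that $\hat U^\top v=0$. Then both $|F^\top v|$ and $|\hat F^\top v|$ are $O(e)|v|$. It follows that

$$|U^\top v|+|\Sigma U^\top v|+|\hat U^\top v|+|\hat\Sigma\hat U^\top v|=O(e)|v|.\tag{5}$$

Second, the residual $R=NA\hat V$ satisfies

$$A^\top\hat U=\hat V\hat\Sigma,\qquad A\hat V=\hat U\hat\Sigma+R,\qquad\|R\|_2=O(e).\tag{6}$$

Indeed, $\|R\|_2\le\|NU\Sigma\|_2+\|NA\|_2\|(I-VV^\top)\hat V\|_2$. The last factor is $O(e)$ because $(I-VV^\top)\hat F^\top=(I-VV^\top)(\hat F-F)^\top$.

### 3.2 Pseudo-contraction over a Run

Write $X^*=\sum_i(a_i-1)u_iv_i^\top$, where the $a_i$ are the singular values of $A^*$ that exceed $1$. Define

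$$\kappa_i=\frac{\lambda}{a_i\sum_{j=0}^{\eta-1}(a_i^2/\lambda)^j}\le\frac1{a_i\eta},\qquad\vartheta_i=(I-\hat U\hat U^\top)u_i.$$

The next proposition is the main step. To leading order, a call can violate (1) only by moving its subspace closer to the $u_i$.

**Proposition 1.** *If $\|A-A^*\|_F\le\epsilon\le\gamma/8$ and $e$ is small enough, then*

$$2\langle X-X^*,Y-Y^*\rangle\ge\sum_i(a_i-1)\Big[\kappa_i\big(|Nu_i|^2-|N_0u_i|^2\big)+\frac\gamma{16}|\vartheta_i|^2\Big]-O\big((\epsilon+e)^2e^2\big).$$

*Proof.* **Step 1: reduction to one vector.** Since $X=PX$, we have $\langle X,Y\rangle=\langle X,PA-X\rangle=\|X\|_*\ge\langle X,Y^*\rangle$. Hence

$$2\langle X-X^*,Y-Y^*\rangle\ge2\sum_i(a_i-1)(1-u_i^\top Yv_i)\ge\sum_i(a_i-1)\big(1-|Y^\top u_i|^2\big).\tag{7}$$

Fix $i$ and drop the index. Put $c=\hat U^\top u$ and $\zeta=|(\hat\Sigma-aI)c|$. Then $u=\hat Uc+\vartheta$ and $Nu=N\vartheta$.

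By (6), $Y^\top u=\hat V\min(\hat\Sigma,I)c+A^\top\vartheta$. Since $|c|^2+|\vartheta|^2=1$,

$$1-|Y^\top u|^2\ge\vartheta^\top(I-G)\vartheta-2\vartheta^\top R\min(\hat\Sigma,I)c.\tag{8}$$

**Step 2: a test vector.** We relate the last term of (8) to the input subspace. Let $M=G/\lambda$ and $\alpha=a^2/\lambda$. Define

$$\pi_j=\frac{\alpha^{\eta-1-j}}{1+\alpha+\dots+\alpha^{\eta-1}},\qquad H=\sum_{j=0}^{\eta-1}\pi_jM^j,\qquad K=M^\eta.$$

The weights $\pi_j$ sum to one. They satisfy $\pi_0\ge1/\eta$ and $\kappa\le\lambda\pi_j$, and $\pi_j\le\pi_0/a^2$ for $j\ge1$. Summing a geometric series gives

$$H(G-a^2I)=a\kappa\,(K-\alpha^\eta I).\tag{9}$$

Since $H\succeq\pi_0I$, there is $w\in\operatorname{Range}(N)$ with

$$NHw=Nu,\qquad\pi_0|w|\le|\vartheta|.$$

By Lemma 1, $M^jw\in\operatorname{Range}(N_{\eta-j})$ and $|M^jw|\le\lambda^j|w|$ for $0\le j\le\eta$. Thus (5) applies to each $M^jw$, and

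$$\kappa|w|\le|\vartheta|,\qquad|Kw|\le\eta\lambda^\eta|\vartheta|=O(|\vartheta|),\qquad\sum_{j\ge1}\pi_j|M^jw|=O(|\vartheta|/a^2).\tag{10}$$

Multiply (9) by $w^\top$ on the left and by $\hat Uc$ on the right. We have $\hat U^\top w=0$, $G\hat U=\hat U\hat\Sigma^2+R\hat\Sigma$ and $(Hw)^\top R=\vartheta^\top R$. This gives

$$\kappa\langle Kw,\hat Uc\rangle=\vartheta^\top R\hat\Sigma c/a+\big\langle(\hat\Sigma/a+I)\hat U^\top Hw,\ (\hat\Sigma-aI)c\big\rangle.$$

The last term is $O(e\zeta|\vartheta|/a^2)$, by (5), (10) and $\hat U^\top w=0$. Also, $|\min(\sigma,1)-\sigma/a|\le|\sigma-a|/a$ for all $\sigma\ge0$. Using $\|R\|_2=O(e)$, we obtain

$$\vartheta^\top R\min(\hat\Sigma,I)c=\kappa\langle Kw,u-\vartheta\rangle+O(e\zeta|\vartheta|/a).\tag{11}$$

Because $Kw\in\operatorname{Range}(N_0)$ and $NHw=Nu=N\vartheta$,

$$2\langle Kw,u\rangle\le|Kw|^2+|N_0u|^2,\qquad|Nu|\le|Hw|,\qquad\langle w,Hw\rangle=\langle w,\vartheta\rangle.$$

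Combining these three relations with (8) and (11) yields

$$1-|Y^\top u|^2\ge\kappa\big(|Nu|^2-|N_0u|^2\big)+\Psi-O(e\zeta|\vartheta|/a),\tag{12}$$

where

$$\Psi=\vartheta^\top(I-G)\vartheta+\kappa\big[w^\top(2H-H^2-K^2)w-2w^\top(I-K)\vartheta\big].$$

**Step 3: positivity of $\Psi$.** Every matrix in $\Psi$ is a function of $M$, so we work in an eigenbasis of $M$.

An eigenvector orthogonal to $U$ has eigenvalue $s\in[0,1]$. The corresponding eigenvalues $h=\sum_j\pi_js^j>0$ of $H$ and $g=s^\eta$ of $K$ satisfy $g\le h\le1$. Hence

$$2h-h^2-g^2\ge h(1-g),\qquad\kappa(1-g)=(1-s)\sum_{j<\eta}\kappa s^j\le\lambda(1-s)h.$$

Let $\vartheta_s,w_s$ be the coordinates along this eigenvector. Its contribution to $\Psi$ is at least

$$(1-\lambda s)\vartheta_s^2+\kappa(1-g)(hw_s^2-2w_s\vartheta_s)\ge\Big(1-\lambda s-\frac{\kappa(1-g)}h\Big)\vartheta_s^2\ge\frac\gamma4\vartheta_s^2.$$

By (5) and (10), the vectors $U^\top\vartheta$, $\Sigma U^\top\vartheta$, $U^\top Kw$, $U^\top Hw$ and $\kappa U^\top w$ all have norm $O(e)|\vartheta|$. The eigenvectors in $U$ therefore contribute $O(e^2)|\vartheta|^2$ in total. For small enough $e$, we conclude that $\Psi\ge\gamma|\vartheta|^2/8$.

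**Step 4: summation.** By Young's inequality, the last two terms of (12) add up to at least $\gamma|\vartheta|^2/16-O(e^2\zeta^2/a^2)$. Insert this in (7). Since $(a_i-1)/a_i^2\le1$, it remains to show that $\sum_i\zeta_i^2=O((\epsilon+e)^2)$.

With $F^*=\mathbb S_\nu(A^*)$, we have

$$(\hat\Sigma-a_iI)\hat U^\top u_i=\hat U^\top\big[(\hat F\hat F^\top)^{1/2}-(F^*F^{*\top})^{1/2}\big]u_i.$$

The Araki–Yamagami inequality [15] states that $\|(BB^\top)^{1/2}-(CC^\top)^{1/2}\|_F\le\sqrt2\|B-C\|_F$ for matrices $B,C$ of equal size. Hence $\sum_i\zeta_i^2\le2\|\hat F-F^*\|_F^2$, which is $O((\epsilon+e)^2)$ by Lemma 2 and (1). □

Let $\eta_0(\gamma)=16\gamma^{-1}\ln(4/\gamma)$.

**Theorem 1 (Pseudo-contraction over a run).** *There are $\epsilon_0,C>0$, depending only on $\gamma$, with the following property. Use full propagation with any fixed $\eta\ge1$, or truncated propagation at $k$ with a fixed $\eta\ge\eta_0(\gamma)$. Let $A_1,\dots,A_T$ be arbitrary matrices with $\|A_t-A^*\|_F\le\epsilon\le\epsilon_0$, and let $d\le\epsilon$. Then*

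$$\sum_{t\le T}\Big(\|X_t-X^*\|_F^2+\|Y_t-Y^*\|_F^2-\|A_t-A^*\|_F^2\Big)\le C\,(d^2+\epsilon^2D_T),\tag{13}$$

$$\sum_{t\le T}\Big(\|X_t-\mathbb S(A_t)\|_F^2+\omega_t^2\Big)\le C\,(d^2+D_T).\tag{14}$$

*Proof.* Attach the index $t$ to the quantities of Sec. 3.1. As long as $e_t\le\gamma/8$, both rules give

$$\|P^\perp_{\mathcal P_{t+1}}F_t\|_F\le\lambda e_t.$$

For the full rule this is Lemma 1. For the truncated rule it follows from Lemma 2, because $P^\perp_{\mathcal P_{t+1}}\hat F_t=0$ and $\lambda^\eta\le\gamma/4$. Since $\mathbb S_\nu$ is nonexpansive,

$$e_{t+1}\le\lambda e_t+\|A_{t+1}-A_t\|_F.\tag{15}$$

We have $e_1\le d$. For small $\epsilon_0$, induction gives $e_t\le8\epsilon/\gamma$, so all the preceding results apply at every call. The recursion (15) also gives $\sum_{t\le T}e_t^2=O(d^2+D_T)$. Now (14) follows from Lemma 2 and (4).

Define the storage

$$L_t=\sum_i(a_i-1)\kappa_i\,|P^\perp_{\mathcal P_t}u_i|^2\ge0.$$

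The quantity $\kappa_i|P^\perp_{\mathcal P_{t+1}}u_i|^2$ is at most $\kappa_i|P^\perp_{\mathcal Q_t}u_i|^2$ under the full rule. Under the truncated rule it is at most $|\vartheta_i|^2/\eta\le\gamma|\vartheta_i|^2/16$. In either case, Proposition 1 yields

$$-2\langle X_t-X^*,Y_t-Y^*\rangle\le L_t-L_{t+1}+O(\epsilon^2e_t^2).$$

Finally, $L_1\le\sum_i|P^\perp_{\mathcal P_1}u_i|^2\le(2/\gamma)^2\|P^\perp_{\mathcal P_1}F^*\|_F^2=O(d^2)$. Summing over $t$ proves (13). □

The factor $\epsilon^2$ in (13) is what allows the host to absorb the remainder. The error bound (14) has no such factor.

### 3.3 Convergence of the Host

**Theorem 2 (Exact local convergence).** *For each $\gamma$ there are $d_0,C'>0$ with the following property. Let $A^*$ be a fixed point of $\mathcal T$ with margin $\gamma$ at $k$. Run (3) with full propagation and any fixed $\eta\ge1$, or with truncated propagation at $k$ and a fixed $\eta\ge\eta_0(\gamma/2)$. If $d\le d_0$, then $A_t$ converges to a fixed point, $X_t$ converges to a solution of (2), and*

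$$\sup_t\|A_t-A^*\|_F^2+D_\infty+\sum_t\big(\|\mathcal T(A_t)-A_t\|_F^2+\omega_t^2\big)\le C'd^2.\tag{16}$$

*If, in addition, $\operatorname{dist}(A,\operatorname{Fix}\mathcal T)\le\mathrm{const}\cdot\|\mathcal T(A)-A\|_F$ near the limit, the convergence is R-linear.*

*Proof.* Let $\Delta=A_{t+1}-A_t$ and $\Gamma=\nabla\phi(X_t)-\nabla\phi(X^*)$. By (3),

$$-Y_t-\nabla\phi(X_t)-\Delta\in\partial f(X_t+\Delta),\qquad-Y^*-\nabla\phi(X^*)\in\partial f(X^*).$$

Monotonicity of $\partial f$ gives $\langle X_t-X^*+\Delta,\ Y_t-Y^*+\Gamma+\Delta\rangle\le0$. Cocoercivity of $\nabla\phi$ gives

$$\langle X_t-X^*+\Delta,\Gamma\rangle\ge\|\Gamma\|_F^2+\langle\Delta,\Gamma\rangle\ge-\tfrac14\|\Delta\|_F^2.$$

Together they imply

$$\|A_{t+1}-A^*\|_F^2+\tfrac12\|\Delta\|_F^2\le\|A_t-A^*\|_F^2-2\langle X_t-X^*,Y_t-Y^*\rangle.$$

Take $\epsilon_0,C$ from Theorem 1 for the margin $\gamma/2$. Fix $\epsilon\le\min(\epsilon_0,\gamma/8)$ with $C\epsilon^2\le1/4$, and put $d_0=\epsilon/\sqrt{1+C}$. If $A_1,\dots,A_T$ lie within $\epsilon$ of $A^*$, then summation and (13) give

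$$\|A_{T+1}-A^*\|_F^2+\tfrac14D_{T+1}\le(1+C)d^2\le\epsilon^2.$$

By induction this holds for every $T$. Since $\|A_{t+1}-\mathcal T(A_t)\|_F\le4\|X_t-\mathbb S(A_t)\|_F$, the rest of (16) follows from (14).

So far we have used only the margin $\gamma/2$, which every matrix within $\gamma/4$ of $A^*$ has. By (16), any cluster point $\bar A$ of $(A_t)$ is a fixed point, and $\omega_t\to0$. Apply (16) again with $\bar A$ in place of $A^*$, starting at times when $\|A_t-\bar A\|_F+\omega_t$ is arbitrarily small. This shows that $A_t\to\bar A$. By (14), $X_t\to\mathbb S(\bar A)$.

For the last claim, put $r_t=\operatorname{dist}(A_t,\operatorname{Fix}\mathcal T)^2+\omega_t^2$. Apply (16) from a late time $t$, with the fixed point nearest to $A_t$. The assumed error bound gives $\sum_{s\ge t}r_s\le\mathrm{const}\cdot r_t$, so these tail sums decay geometrically. The same application of (16) gives $\|A_t-\bar A\|_F^2=O(r_t)$. □

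In particular, the smallest squared residual among $T$ iterations is $O(d^2/T)$. This is the order of the standard guarantee for exact SVT.

**A safeguard** The neighborhood can be reached without knowing $d_0$. Fix a width $l$, take any matrix as the first checkpoint $\bar A$, and repeat the following steps.

1. Compute the SVD of $\bar A$ and its largest margin $\bar\gamma$ over $k\le l$.
2. If there is a positive margin, run (3) with full propagation and $\eta=1$, starting from $\bar A$ and its $l$ leading left singular vectors. Abort as soon as $\|A_t-\bar A\|_F^2+D_t>(\bar\gamma^2/32)^2$.
3. If there is no positive margin, or the run is aborted, replace $\bar A$ by $\mathcal T(\bar A)$.

**Corollary 1 (Finitely many SVDs).** *Suppose that the exact iteration from the first checkpoint converges to $A^*$, with $\sigma_{l+1}(A^*)<1<\sigma_1(A^*)$. Then there are finitely many checkpoints, and $X_t$ converges to a solution of (2) in the last run.*

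*Proof.* If there were infinitely many checkpoints, they would tend to $A^*$, and $\bar\gamma$ would have a positive limit. By (16), a sufficiently late run would never be aborted, a contradiction.

In the last run, apply Lemmas 1 and 2 and (15) with $\bar A$ in place of $A^*$. None of them requires a fixed point. Since $e_1=0$, the abort rule gives $e_t\le\bar\gamma/8$, $A_{t+1}-A_t\to0$ and $e_t\to0$. Any cluster point is therefore a fixed point with margin $\bar\gamma/2$, and Theorem 2 applies from a late time. □

## 4 INSTABILITY OF RESAMPLING

The truncated rule required a large $\eta$ because discarding vectors increases the storage $L_t$. We now show that this requirement is real. Constants in $O(\cdot)$ are absolute in this section, unless a subscript indicates otherwise.

Let $n>p\ge1$, $0<\delta\le1/2$ and $\eta\gamma\le\delta^2$. Put $a=1+\gamma/\delta$ and $b=1-\gamma$. For square matrices of order $n+1$, consider

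$$\min_X\ \|X\|_*-b\operatorname{tr}X\quad\text{s.t.}\quad X\mathbf e_1=(a-1)\mathbf e_1.\tag{17}$$

We place the linear term and the constraint in $f$, and take $\phi=0$. Write $A=\begin{pmatrix}\alpha&y^\top\\x&B\end{pmatrix}$ with $\alpha$ scalar. Then (3) reads

$$\alpha'=\alpha-X_{11}+a-1,\qquad x'=x-X_{21},\qquad y'=X_{12}^\top,\qquad B'=bI+X_{22}.\tag{18}$$

The matrix $A^*=\operatorname{diag}(a,bI_n)$ is a fixed point with margin $\gamma$ at $k=1$.

Near the solution the output has rank one, so resampling with $k=1$ and with $k=\operatorname{rank}X_t$ coincide. Write the retained vector as a multiple of $(1,\theta)$. The state of the algorithm is $(A,\theta)$. Put $z=(a-1)\theta$ and $\xi=(x,y,z)$.

**Lemma 3.** *In a neighborhood of $(A^*,0)$, one step produces $\xi'$ within $O(\delta)|\xi|$ of the value given by*

$$z'=z+\Pi\Big(\frac{x+y}2-z\Big),\qquad x'=x-z',\qquad y'=z',\tag{19}$$

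*where $\Pi$ is a uniformly random rank-$p$ orthogonal projector on $\mathbb R^n$, independent of the past. If $\xi=0$, the next state is $(A^*,0)$.*

*Proof.* The input subspace is spanned by $(1,\theta)$ and $\{0\}\times\mathcal W$, where $\mathcal W=\operatorname{Range}(J\Omega)$ and $J=[-\theta,\ I]A$.

Near $(A^*,0)$, the matrix $A$ is invertible and $PA$ has exactly one singular value above $1$, with the others below $1$. The step is therefore a smooth function of $(A,\theta,\mathcal W)$.

If $\xi=0$, then $X=(\alpha-1)\mathbf e_1\mathbf e_1^\top$, which gives the last claim. By compactness of the Grassmannian, $\xi'$ is thus a linear function of $\xi$ up to $o(|\xi|)$, uniformly in $\mathcal W$, as the state tends to $(A^*,0)$.

We compute this linear function. To first order, the leading eigenvector of $G$ is $(1,\theta^\circ)$, where $\theta^\circ=(ax+by)/(a^2-b^2)$. The power iterations map $\theta$ to $\theta^\circ+\rho(\theta-\theta^\circ)$, with $\rho=(b/a)^{2\eta}$. They leave $\mathcal W$ unchanged to zeroth order.

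The leading left singular vector of $PA$ is a Ritz vector $(1,\theta')$ of $G$. To first order, it adds a correction from $\mathcal W$ determined by the Galerkin condition $(a^2-b^2)(\theta'-\theta^\circ)\perp\mathcal W$. Hence

$$z'=z^\circ+\rho P_{\mathcal W}^\perp(z-z^\circ),\qquad z^\circ=\frac{ax+by}{(1+\delta)(a+b)}.$$

The right singular vector is proportional to $A^\top(1,\theta')$. So, to first order, $X_{21}=z'$ and $X_{12}^\top=((a-1)y+bz')/a$.

The quantities $a-1$, $1-b$ and $1-\rho\le2\eta(a-b)$ are all $O(\delta)$. We therefore obtain (19), with $P_{\mathcal W}$ in place of $\Pi$.

Finally, $\Omega'=(JJ^\top)^{-1/2}J\Omega$ is standard Gaussian given the past. Let $\Pi$ project onto its range. Since $JJ^\top\to b^2I$, we have $P_{\mathcal W}-\Pi\to0$ uniformly. □

Define $h>0$ by $p/n=16h^3$, and put

$$w=h(z-x),\qquad E=|z+w|^2+|w|^2.$$

**Lemma 4.** *For fixed $p$ and large enough $n$, the map (19) satisfies $\mathbb E\ln(E'/E)\ge h$ whenever $y=z$ and $E>0$. Moreover, $|\ln(E'/E)|=O_n(1)$.*

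*Proof.* When $y=z$, the map $(z,x)\mapsto(z',x')$ is a shear on $\ker\Pi$ and $2^{-1/2}$ times a rotation on $\operatorname{Range}(\Pi)$. The energy $E$ lies between constant multiples of $h^2(|z|^2+|x|^2)$ and $|z|^2+|x|^2$. Hence $E'/E$ and $E/E'$ are both $O(h^{-2})$.

In the variables $(z,w)$ the map is $z'=z-\Pi w/(2h)$ and $w'=w+hz-\Pi w$. Expanding gives

$$E'=E+2h|z|^2+4h\langle z,w\rangle+\frac{|\Pi w|^2}{4h^2}+2h^2|z|^2+O(h^{-1})\big(|\Pi z|^2+|\Pi w|^2\big).$$

For a unit vector $v$, we have $\mathbb E|\Pi v|^2=p/n$ and $\mathbb E|\Pi v|^4=\frac{p(p+2)}{n(n+2)}\le3(p/n)^2$. Since $|z|^2+|w|^2\le3E$, the ratio $r=E'/E-1$ satisfies

$$\mathbb Er=2h+O(h^2),\qquad\mathbb Er^2=O(h^2).$$

The lower bound on $1+r$ gives $\ln(1+r)\ge r-O(\ln(1/h))\,r^2$. Taking expectations proves the claim for small $h$. □

**Theorem 3 (Almost sure instability).** *For every $p\ge1$ there are $n$ and $\delta>0$ with the following property. Whenever $\gamma>0$ and $1\le\eta\le\delta^2/\gamma$, there is a neighborhood $\mathcal N$ of $A^*$ such that ADMM with resampling on (17) behaves as follows.*

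*(i) Start from $A_1=A^*+\varepsilon(\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top)$, retaining its exact leading singular vector. For every sufficiently small $\varepsilon\ne0$, the iterates leave $\mathcal N$ almost surely.*

*(ii) From any start, almost surely, either $A_t=A^*$ exactly for all large $t$, or $A_t\notin\mathcal N$ infinitely often.*

*Proof.* Fix $n$ as in Lemma 4. By (18), if $A_t$ and $A_{t+1}$ are close to $A^*$, then $X_t$ is close to $X^*$, so the next $\theta$ is small. We can thus choose $\mathcal N$ so that Lemma 3 applies from the second step of any stay in $\mathcal N$. It suffices to work with states in the neighborhood of that lemma.

Consider the cone

$$\mathcal C=\{\xi:\ E>0,\ |y-z|\le\sqrt{\delta E}\}.$$

For $\xi\in\mathcal C$, the true $(z',x')$ differs by $O_n(\sqrt\delta)\sqrt E$ from its value in Lemma 4, and $|y'-z'|=O_n(\delta)\sqrt E$. Choose $\delta$ small in terms of $n$. Then $\xi'\in\mathcal C$, and $\ln(E'/E)$ is uniformly bounded with conditional mean at least $h/2$.

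Apply the strong law for bounded martingale differences to the process stopped on leaving the neighborhood. It shows that $E\to\infty$ almost surely on the event that the state never leaves. Since $E$ is bounded in the neighborhood, this event has probability zero whenever the state starts in $\mathcal C$.

The start in (i) has $x=y$ and $z=x/(1+\delta)+o(\varepsilon)$. It lies in $\mathcal C$, which proves (i).

For (ii), take any $\xi\ne0$. The map (19) satisfies

$$x'+z'=x,\qquad\mathbb E|z'|^2=\Big(1-\frac pn\Big)|z|^2+\frac p{4n}|x+y|^2.$$

Under (19), the bounded variable $E'/|\xi|^2$ thus has mean bounded below in terms of $n$. So there is $c_n>0$ such that $E'\ge c_n|\xi|^2$ with probability at least $c_n$. For small $\delta$, Lemma 3 then places the true $\xi'$ in $\mathcal C$.

Consequently, from any fixed time on, remaining in the neighborhood with $\xi\ne0$ forever has probability zero. If instead $\xi=0$ at some step in the neighborhood, the state equals $(A^*,0)$ from the next step on. This proves (ii). □

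For small $\varepsilon$, Theorem 2 shows that the start in (i) leads to convergence with $\eta=1$ in two other cases: when $p=0$, and when the $p$ extra vectors are drawn once and then propagated. The instability comes from discarding and redrawing them.

## 5 DISCUSSIONS

FRSVT inherits the pseudo-contraction of SVT over a run, provided that it keeps its whole basis. One power iteration per call then gives local convergence for every positive margin. With resampling, the worst-case requirement lies between order $1/\gamma$ and order $\gamma^{-1}\log(2/\gamma)$. The parameters $p=\eta=2$ used in [1] fall under Theorem 3 when $\gamma$ is small. The remedy costs nothing: once the rank has settled, propagate all $l$ columns and stop redrawing.

The results have several limits. Theorem 2 is local, its radius shrinks with $\gamma$, and Corollary 1 does not bound the number of checkpoints. Theorem 3 is a worst-case statement and does not conflict with the experiments in [1]. We do not treat increasing penalties or nonconvex weighted thresholding, and we do not know whether the logarithm in $\eta_0$ is necessary.
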